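\documentclass[11pt,abstracton]{scrartcl}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lind}{\Lambda_{\mathrm{ind}}}
\newcommand{\Ldep}{\Lambda_{\mathrm{dep}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\ }
\def\ci{\perp\!\!\!\perp}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Tail models from extremal conditional independence alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{With auxiliary variables, finitely many statements characterise\\ any computable family without mass on lower faces}
\maketitle

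\begin{abstract}
Classical conditional independence statements cannot single out the Gaussian family, or any particular dependent copula. It is shown that extremal conditional independence behaves in the opposite way. Take any computable family of exponent measures without mass on lower-dimensional faces, such as the H\"usler--Reiss, logistic or Dirichlet family, or one member with rational parameters. There is a finite list of extremal conditional independence statements on a larger set of variables whose solutions have as margins exactly this family, complete independence and complete dependence. For families with positive densities, a version within the class of positive densities has no exceptional solutions. As a consequence, extremal conditional independence has no complete recursively enumerable system of axioms.
\end{abstract}
\vspace*{0.5cm}

The extremal graphical models of Engelke and Hitz \cite{eh} rest on a notion of conditional independence for an exponent measure $\Lambda$. This is a measure on $[0,\infty)^V\setminus\{\bm 0\}$, $V$ finite, with $\Lambda(t\,\cdot)=t^{-1}\Lambda$ and $\Lambda(y_v>1)=1$ for all $v\in V$. Write $\Lambda_I$ for its margin on $I\subset V$, and let $\bm Y^k$ have the law of $\Lambda$ restricted to $\{y_k>1\}$. For disjoint $A,B,C\subset V$, the \emph{statement} $A\perp_e C\mid B$ means
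\[
\bm Y^k_A\ci \bm Y^k_C\mid \bm Y^k_B\qquad\text{for all }k\in A\cup B\cup C .
\]
Strokorb \cite{s} proved that for $B=\emptyset$ this is traditional extremal independence: $\Lambda$ does not charge $\{\bm y_A\neq\bm 0,\ \bm y_C\neq \bm 0\}$. Her proof plays a product structure off against homogeneity, and so turns an independence statement into information on the location of the mass of $\Lambda$.

How much more can be forced in this way? In classical probability the scope is narrow. Conditional independence statements are unaffected by measurable bijections of the single coordinates, so they never determine a dependent copula. We show that homogeneity removes this obstacle altogether, provided auxiliary variables are allowed.

Call $\Lambda$ \emph{interior} if it is concentrated on $(0,\infty)^V$, and \emph{positive} if it also has a strictly positive Lebesgue density there. A random vector $\bm\xi$ in $\RR^V$ with $\EE e^{\xi_v}<\infty$ for all $v$ generates the interior exponent measure
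\[
\Lambda[\bm\xi]=\int_0^\infty \PP\Big(r\,\big(e^{\xi_v}/\EE e^{\xi_v}\big)_{v\in V}\in\cdot\,\Big)\,r^{-2}\,dr ,
\]
and all interior exponent measures are of this form. Gaussian vectors generate the \emph{H\"usler--Reiss} measures. We write $\Lind$ and $\Ldep$ for the exponent measures carried by the axes and by the diagonal.

A set $S\subset\RR^m$ is \emph{effective} if an algorithm enumerates pairs $(j,Q)$, with $j\in\NN_0$ and $Q$ an open box with rational corners, such that
\[
\bm x\in S\iff\text{for every $j\in\NN_0$ some enumerated pair $(j,Q)$ has }\bm x\in Q .
\]
Let $D=\{1,\dots,d\}$ with $d\ge2$, and let $\Theta\subset\RR^p$. A family $(\Lambda_\theta)_{\theta\in\Theta}$ of interior exponent measures on $D$ is \emph{computable} if $\Lambda_\theta=\Lambda[\phi(\theta,\bm U)]$, where $\bm U$ is uniform on $(0,1)^n$ and the graph of $\phi:\Theta\times(0,1)^n\to\RR^d$ is effective. It suffices that $\Theta$ is given by finitely many rational polynomial equations and inequalities and that an algorithm evaluates $\phi$ to any precision. The H\"usler--Reiss, logistic, negative logistic and Dirichlet families are thus computable, as is each single member with rational parameters.

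\paragraph{Theorem.} {\itshape Let $(\Lambda_\theta)_{\theta\in\Theta}$ be a computable family of interior exponent measures on $D$.
\begin{enumerate}[(i)]
\itemsep0mm
\item There is a finite list of statements on a finite set $V\supset D$ such that the $D$-margins of the exponent measures satisfying the list are exactly the $\Lambda_\theta$, $\theta\in\Theta$, together with $\Lind$ and $\Ldep$.
\item If all $\Lambda_\theta$ are positive, there is a finite list of statements on a finite set $V\supset D$ such that the $D$-margins of the positive exponent measures satisfying the list are exactly the $\Lambda_\theta$, $\theta\in\Theta$.
\item For the family of all positive H\"usler--Reiss measures, the list in (ii) can be chosen so that each member is the margin of a positive H\"usler--Reiss measure satisfying it. This family is therefore also characterised within the class of positive continuous densities.
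\end{enumerate}
The lists in (i) and (ii) can be computed from the algorithm that describes the family.}

\medskip
In (i) the competing measures may charge all faces. The two exceptions are the trivial solutions: $\Lind$ satisfies every statement, and $\Ldep$ every statement with $B\ne\emptyset$. Some assumption like computability is needed, as there are only countably many lists. The lists are long, and they are not built as Markov properties of a graph. Outside (iii) we do not claim that the densities on $V$ are continuous.

\paragraph{Corollary.} {\itshape No algorithm decides whether a finite list of statements is satisfied by some positive exponent measure. The valid implications from a finite list to a further statement are not recursively enumerable, whether validity refers to all exponent measures or to the positive ones.}

\medskip
Earlier work has brought out what the extremal notion shares with the classical one. It is a semi-graphoid, and a graphoid for positive continuous densities \cite{eis}. It is also classical conditional independence between projections of a Poisson process \cite{br}. Inside the H\"usler--Reiss family, statements correspond to polynomial equations in the parameters \cite{acgr,der}, but there the family is assumed. The closest characterisation result is due to Lalancette \cite{la}, who obtains the H\"usler--Reiss family from the assumption that the densities form a pairwise interaction model. For discrete random variables, Studen\'y \cite{st} excluded finite axiomatisations, and Li \cite{li} and K\"uhne and Yashfe \cite{ky} proved undecidability. The Corollary is an extremal counterpart of these results. The Theorem has no classical counterpart, for the reason given above.

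The proof has three parts. Lemmas 2 and 3 use homogeneity to force sums and then normality, by an argument of Darmois--Skitovich type \cite{klr}. Lemma 4 builds arithmetic on this. Its multiplication is a von Staudt construction, a device used for Gaussian conditional independence in \cite{bo} and in related form in \cite{li,ky}. These steps need functional dependences and exclude mass on faces. Lemma 5 removes the first restriction by repeated noisy measurements, in the spirit of Kotlarski \cite{ko}, and Lemma 6 removes the second by means of the theorem in \cite{s}.

\bigskip
To fix notation, let $\Lambda$ be interior and put $\bm W^k=\log(\bm Y^k/Y^k_k)$. We call $k$ the \emph{root}. Then $W^k_k=0$, $\EE e^{W^k_v}=1$ and $\Lambda=\Lambda[\bm W^k]$. Homogeneity gives the change of root
\begin{equation}\label{root}
\EE f(\bm W^l)=\EE\big[e^{W^k_l}f(\bm W^k-W^k_l\bm 1)\big].
\end{equation}
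The measure is positive if and only if $\bm W^k_{V\setminus k}$ has a positive density, and H\"usler--Reiss if and only if $\bm W^k$ is Gaussian (degenerate Gaussian laws included).

Suppose several interior measures have index sets that meet pairwise in the same set $O\neq\emptyset$, and have the same $O$-margin. They can be \emph{glued}: choose a root $k\in O$ and couple their vectors $\bm W^k$ conditionally independently given $\bm W^k_O$. The result has the given measures as margins. It is positive, or H\"usler--Reiss, if they all are.

\paragraph{Lemma/Definition 1.} {\itshape For interior $\Lambda$ and $B\neq\emptyset$, the condition $\bm W^k_A\ci\bm W^k_C\mid\bm W^k_B$ does not depend on the choice of $k\in B$. For disjoint sets it is equivalent to $A\perp_eC\mid B$. For overlapping sets we take it as the definition.}

\begin{proof}
For $k\in B$, the measure $\Lambda$ is the image of $r^{-2}dr\otimes\PP(\bm W^k\in d\bm w)$ under $(r,\bm w)\mapsto re^{\bm w}$. So the condition says that the probability kernel of $\bm y$ given $\bm y_B$ under $\Lambda$ makes $\bm y_A$ and $\bm y_C$ independent, and this does not involve $k$. Restriction to $\{y_k>1\}$ preserves the product form for each $k\in A\cup B\cup C$. For $k\in B$ it loses no information, by homogeneity. See also \cite[Theorem~4.4]{eis}.
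\end{proof}

A \emph{system} is a finite list of such possibly overlapping statements with nonempty conditioning sets. A \emph{solution} of a system is an interior exponent measure satisfying it. It is \emph{regular} if $\Lambda_B$ is positive for each conditioning set $B$, which is automatic for singletons.

In Lemmas 2--4 we fix a root $o$ and describe a solution by its \emph{variables} $\xi_v=W^o_v$. Additive constants are irrelevant, and $\doteq$ denotes almost sure equality up to such a constant. Any random variables with $\EE e^{\xi_v}<\infty$ can occur. By Lemma 1 a system can require that
\begin{itemize}
\itemsep0mm
\item $\bm\xi_A$ and $\bm\xi_C$ are independent, through $A\perp_eC\mid o$;
\item $\xi_v$ is a measurable function of $\bm\xi_B$, through $v\perp_e v\mid B\cup\{o\}$.
\end{itemize}
In the second case regularity means that $\bm\xi_B$ has a positive density.

\paragraph{Lemma 2 (Sums).} {\itshape There is a system on $o,a,b,c$ and four more indices, with singleton conditioning sets, in every solution of which $\xi_a\ci\xi_b$ and $\xi_c\doteq\xi_a+\xi_b$. Conversely, variables with these two properties extend to a solution if $\xi_b$ is Gaussian. If $\xi_a$ is Gaussian too, the solution can be chosen H\"usler--Reiss.}

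\begin{proof}
Take the four statements
\begin{equation}\label{rect}
a\perp_e b\mid o,\qquad o\perp_e c\mid a,\qquad o\perp_e c\mid b,\qquad a\perp_e b\mid c .
\end{equation}
For each of the pairs $(k,l)=(o,b)$ and $(k,l)=(a,c)$ add two new indices $i,j$ and
\begin{equation}\label{mom}
i\perp_e l\mid k,\qquad j\perp_e l\mid k,\qquad i\perp_e j\mid l .
\end{equation}

The purpose of \eqref{mom} is to make $W^k_l$ square integrable. Its last statement and \eqref{root} give
\[
1=\EE e^{W^l_i+W^l_j}=\EE e^{W^k_i+W^k_j-W^k_l}.
\]
Choose $m$ so that $W^k_i$ and $W^k_j$ each exceed $-m$ with probability at least $3/4$. Each is independent of $W^k_l$, so $\EE[e^{W^k_i+W^k_j}\mid W^k_l]\ge e^{-2m}/2$. Hence $\EE e^{-W^k_l}<\infty$, while $\EE e^{W^k_l}=1$.

By \eqref{root}, the second statement in \eqref{rect} shows that $\xi_c-\xi_a$ has the law of $W^a_c$. The third shows that $\xi_c-\xi_b$ is independent of $\xi_b$. Thus $\omega=\xi_c-\xi_a-\xi_b$ is square integrable, and each of $\xi_a$ and $\xi_a+\omega$ is independent of $\xi_b$. As $\xi_a$ need not be integrable, we truncate as in \cite{si}. With $\tau_m$ the truncation to $[-m,m]$, the variable $\tau_m(\xi_a+\omega)-\tau_m(\xi_a)$ is uncorrelated with $\xi_b$, is bounded by $|\omega|$ and tends to $\omega$. So $\omega$ is uncorrelated with $\xi_b$, and
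\[
\Var W^a_c=\Var(\xi_b+\omega)=\Var W^o_b+\Var\omega .
\]
The system is symmetric under the exchange $o\leftrightarrow a$, $b\leftrightarrow c$. Therefore also $\Var W^o_b\ge\Var W^a_c$, and $\omega$ is constant.

For the converse, the changes of root to $a$, $b$ and $c$ have densities proportional to $e^{\xi_a}$, $e^{\xi_b}$ and $e^{\xi_a+\xi_b}$. They keep $\xi_a$ and $\xi_b$ independent, which gives \eqref{rect}. For both pairs $(k,l)$ the variable $W^k_l$ is Gaussian. Let $N$ be an independent copy of it, and put $W^k_i\doteq N$ and $W^k_j\doteq -N$. Then $N-W^k_l$ and $-N-W^k_l$ are uncorrelated. A change of root does not alter Gaussian covariances, so \eqref{mom} holds. Now glue along $\{k,l\}$.
\end{proof}

\paragraph{Lemma 3 (Normality).} {\itshape Let $\bm X_1,\bm X_2$ be vectors of variables of equal length. There is a system with singleton conditioning sets in every solution of which $\bm X_1$ and $\bm X_2$ are independent Gaussian vectors with the same covariance matrix. Every such pair extends to a H\"usler--Reiss solution.}

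\begin{proof}
Add vectors $\bm X_3$, $\bm Z_0,\dots,\bm Z_3$ and $\bm S_1,\bm S_2,\bm S_3$. Require that the $\bm X_i$ are independent and that the $\bm Z_i$ are independent. Using Lemma 2 in each coordinate, require
\[
\bm S_i\doteq\bm X_j+\bm X_k\quad\text{and}\quad\bm S_i\doteq\bm Z_0+\bm Z_i\qquad\text{for }\{i,j,k\}=\{1,2,3\}.
\]
By H\"older's inequality the cumulant generating functions $K$ of these vectors are finite, hence smooth, at positive arguments with coordinate sum below one. Computing that of $(\bm S_1,\bm S_2,\bm S_3)$ in two ways gives, up to linear terms,
\[
K_{\bm X_1}(\bm s_2+\bm s_3)+K_{\bm X_2}(\bm s_1+\bm s_3)+K_{\bm X_3}(\bm s_1+\bm s_2)=K_{\bm Z_0}(\bm s_1+\bm s_2+\bm s_3)+\sum_{i=1}^3K_{\bm Z_i}(\bm s_i).
\]
Differentiation in $\bm s_j$ and $\bm s_k$ yields $\nabla^2K_{\bm X_i}(\bm s_j+\bm s_k)=\nabla^2K_{\bm Z_0}(\bm s_1+\bm s_2+\bm s_3)$. Keep $\bm s_1+\bm s_2+\bm s_3$ fixed. Then the three Hessians on the left equal one constant matrix on an open set, and the first claim follows from the uniqueness of Laplace transforms.

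Conversely, if all $\bm X_i$ and $\bm Z_i$ are centred Gaussian with one covariance matrix, the two expressions for $(\bm S_1,\bm S_2,\bm S_3)$ have the same law. Glue along $o$ and the $\bm S_i$, and apply Lemma 2.
\end{proof}

\begin{remark}
Two elementary facts will be used repeatedly.
\begin{enumerate}[(a)]
\itemsep0mm
\item If $\bm N$ has a positive density, is independent of $(\bm\xi,\zeta)$, and $\zeta=f(\bm\xi+\bm N)$, then $\zeta$ is constant. Indeed, for almost every value $(\bm x,z)$ of $(\bm\xi,\zeta)$ we have $f=z$ Lebesgue almost everywhere.
\item (Pexider's equation.) If measurable real functions satisfy $f_1(x)+f_2(y)=f_3(x+y)$ almost everywhere, then $f_1$ and $f_2$ are almost everywhere affine with the same slope. Indeed, for each $h$ we have $f_1(x+h)-f_1(x)=f_2(y+h)-f_2(y)$ almost everywhere. Both sides thus equal a constant $\ell(h)$, which is additive and measurable in $h$, hence linear. Then $f_i-\ell$ is invariant under translations. In the same way, $f_1(x)f_2(y)=f_3(x+y)$ with values in $\mathbb C\setminus\{0\}$ gives $f_1(x)=Ke^{\rho x}$ almost everywhere, for some $K,\rho\in\mathbb C$.
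\end{enumerate}
\end{remark}

\paragraph{Lemma 4 (Computation).} {\itshape For each computable family one can compute a system such that the $D$-margin of every solution is $\Ldep$ or some $\Lambda_\theta$, and every $\Lambda_\theta$ is the $D$-margin of a regular solution.}

\begin{proof}
Take the root $o$ outside $D$. We build the system in steps. Each step says what is forced in an arbitrary solution, and how to continue the \emph{intended} solution for a given $\theta\in\Theta$. Auxiliary indices from Lemmas 2 and 3 are attached by gluing.

\step{Step 1: Noise and general sums.}
By Lemma 3, require independent Gaussian variables $T_0,\dots,T_{n+2},G_1,G_2$ with a common variance $\gamma\ge0$. We centre them and write
\[
\bm T=(T_0,\dots,T_{n+2}),\qquad \bm T_*=(T_0,\dots,T_n).
\]
Require each $\xi_v$, $v\in D$, to be a function of $(T_1,\dots,T_n)$. If $\gamma=0$, the $D$-margin is $\Ldep$. So assume $\gamma>0$ from now on. In the intended solution $\gamma=1$ and $\bm\xi_D\doteq\phi(\theta,\Phi(T_1),\dots,\Phi(T_n))$, where $\Phi$ is the standard normal distribution function.

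We can now require $\zeta_3\doteq\zeta_1+\zeta_2$ for variables with any dependence. Add Gaussian variables $N_1,N_2$ of variance $\gamma$ such that $N_1$, $N_2$ and $(\zeta_1,\zeta_2,\zeta_3)$ are independent. By Lemma 2 form $\zeta_1+N_1$, $\zeta_2+N_2$ and $\zeta_3+N_1+N_2$, and require the third to be a function of the first two. By Remark (a) this holds if and only if $\zeta_3-\zeta_1-\zeta_2$ is constant. The conditioning pair has a positive density.

\step{Step 2: Slopes.}
Let $\bm S$ be a possibly empty tuple of variables that are functions of $\bm T$, with a positive density in the intended solution. Consider variables $\eta_1,\eta_2$. Require $\eta_i$ to be a function of $(\bm S,G_i)$, and $\eta_1+\eta_2$ to be a function of $(\bm S,G_1+G_2)$. Remark (b), applied conditionally on $\bm S$, gives
\[
\eta_1=aG_1+e_1,\qquad \eta_2=aG_2+e_2,
\]
with measurable functions $a,e_1,e_2$ of $\bm S$. We call $a$ a \emph{slope over $\bm S$}. In the intended solution all slopes are bounded and $e_1=e_2=0$. Any bounded measurable function of $\bm S$ is available in this way.

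The pair $(G_1,G_2)$ carries the slope $1$. Let $a,a',a''$ be slopes carried by $\eta_i,\eta_i',\eta_i''$. We can force
\begin{itemize}
\itemsep0mm
\item $a''=a+a'$, by requiring $\eta_1''\doteq\eta_1+\eta_1'$;
\item $a''=aa'$, by requiring $\eta_1'+\eta_2''$ to be a function of $(\bm T,G_1+\eta_2)$;
\item $a\neq0$ almost surely, by requiring $G_1$ to be a function of $(\bm T,\eta_1)$.
\end{itemize}
For the second item note that, given $\bm T$, the variable $a'G_1+a''G_2$ is a function of $G_1+aG_2$ exactly when $a''=aa'$. In the intended solution each relation implies the corresponding requirement, and the conditioning tuples have positive densities. Moving negative terms to the other side and introducing slopes for intermediate results, we can therefore require any polynomial equation with integer coefficients between slopes.

\step{Step 3: Numbers.}
A \emph{number} is a ratio $c=b/a$ of slopes over $\bm T$ with $a\neq0$. Every real measurable function $c$ of $\bm T$ is available in the intended solution, through $a=1/(1+|c|)$ and $b=ac$. In particular, numbers are not subject to moment conditions.

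Clearing denominators, we can require polynomial equations between numbers. The conditions $c\ge0$, $c>0$ and $c\ne0$ are the equations $c=r^2$, $cr^2=1$ and $cr=1$ with a new number $r$. Complex numbers are treated as pairs. We can also require a number to be a function of a tuple $\bm S$ as in Step 2, by equating it with a ratio of slopes over $\bm S$. For empty $\bm S$ this makes it a constant.

\step{Step 4: From variables to numbers.}
Add numbers $g_0,\dots,g_{n+2}$. Require $g_i$ to be a function of $T_i$, and $g_i+g_j$ a function of $T_i+T_j$ for $i\neq j$. By Remark (b),
\[
g_i=\kappa T_i+l_i
\]
with constants $\kappa$ and $l_i$. The intended choice is $g_i=T_i$.

To exclude $\kappa=0$, write $g_0=b/a$, and let $\eta=aG_1+e$ and $\eta'=bG_1+e'$ be the first variables carrying these slopes. Require each of $\eta,\eta'$ to be, up to a constant, a sum of two variables each of which is independent of $\bm T$. Require also that $T_0$ is a function of $(\eta,\eta')$.

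Variables have integrable positive parts, so the first requirement makes $e=\EE[\eta\mid\bm T]$ and $e'=\EE[\eta'\mid\bm T]$ constant. If $\kappa=0$, then $\eta'\doteq l_0\eta$, and $T_0$ is a function of $\eta$. This is impossible, since $a\neq 0$ gives $(T_0,\eta)$ a positive density. Hence $\kappa\neq0$.

In the intended solution $|a|\le1$, and $aG_1$ is the sum of the two variables $(aG_1\pm\sqrt{1-a^2}\,G_2)/2$. Each of them is independent of $\bm T$. The same applies to $bG_1$. The pair $(\eta,\eta')=(\eta,T_0\eta)$ determines $T_0$ and has a positive density.

\step{Step 5: From numbers to variables.}
Let a number $c$ and a variable $\zeta$ both be required to be functions of $\bm T_*$. We \emph{link} them by requiring $c+g_{n+1}$ to be a function of the variable $\zeta+T_{n+1}$, which has a positive density. This says that $c-\kappa\zeta$ is a function of $\zeta+T_{n+1}$. By Remark (a) it is equivalent to $\zeta\doteq c/\kappa$.

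\step{Step 6: Exponentials and integers.}
Let $c$ be a complex number required to be a function of $\bm T_*$, and let $h$ be either $g_{n+1}$ or $1-g_{n+1}$. Add nonzero complex numbers $F_1,F_2,F_3$ that are functions of $(\bm T_*,T_{n+1})$, $(\bm T_*,T_{n+2})$ and $(\bm T_*,T_{n+1}+T_{n+2})$, respectively. Require
\[
F_1F_2=F_3,\qquad |F_1-1-ch|\le|ch|^2(1+|F_1|).
\]
Condition on $\bm T_*$. Since $h$ is a nonconstant affine function of $T_{n+1}$, Remark (b) gives $F_1=Ke^{\rho h}$. The inequality holds for almost all real values of $h$, and by continuity for all. Letting $h\to0$ shows $K=1$ and $\rho=c$. Conversely, $F_1=e^{ch}$ is admissible, because $e^z-1-z=z^2\int_0^1(1-t)e^{tz}dt$.

The product of the results for the two choices of $h$ is the number $e^c$. We obtain $\pi$ as the number $r$ with $3<r<4$ and $e^{ir}=-1$. So a real number $c$ that is a function of $\bm T_*$ can be required to be integer valued, through $e^{2\pi ic}=1$. Integer and fractional parts of such numbers are then available as well.

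\step{Step 7: Uniform numbers.}
For $i=1,\dots,n$ add a number $U_i\in[0,1)$ that is a function of $T_i$. Link the fractional part of $U_i+g_0$ to a variable, and require this variable to be independent of $T_0$. Then the law of $U_i+x$ modulo one is the same for almost all real $x$. So its nontrivial Fourier coefficients vanish, and $U_i$ is uniform. Thus $\bm U=(U_1,\dots,U_n)$ is uniform on $(0,1)^n$. The intended choice is $U_i=\Phi(T_i)$.

\step{Step 8: The scale.}
Add numbers $I,J\in\{0,1\}$ and $r$, all functions of $T_1$, with
\[
I+2J=\lfloor 7U_1/2\rfloor,\qquad e^r=1+IJ .
\]
The pair $(I,J)$ equals $(1,1)$ with probability $1/7$ and takes each other value with probability $2/7$. Link $r$, $r+I$ and $r+J$ to new variables $\xi_k,\xi_i,\xi_j$, and add the statement $i\perp_e j\mid k$. By \eqref{root}, it says that $I$ and $J$ are independent after their law is reweighted by $e^{r/\kappa}$. The new weights are proportional to $2,2,2,2^{1/\kappa}$. So the statement holds if and only if $\kappa=1$.

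\step{Step 9: The family.}
Add constant numbers $\bm t=(t_1,\dots,t_p)$ and numbers $\bm c=(c_1,\dots,c_d)$ that are functions of $(T_1,\dots,T_n)$. Link $c_v$ to $\xi_v$ for $v\in D$, so that $\Lambda_D=\Lambda[\bm c]$. It remains to force $\bm x=(\bm t,\bm U,\bm c)$ to lie almost surely in the graph of $\phi$, for then $\bm t\in\Theta$ and $\Lambda_D=\Lambda_{\bm t}$.

Let $\mathcal R$ be the set of integer tuples $(j,m,\bm a,\bm b)$, $m\ge1$, for which the pair $(j,\{\bm x:\bm a<m\bm x<\bm b\})$ is enumerated in the description of the graph. This set is recursively enumerable. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{ma}, one can compute an integer polynomial $P$ such that $\bm z\in\mathcal R$ if and only if $P(\bm z,\bm w)=0$ for some integer tuple $\bm w$. Add integer valued numbers $j,m,\bm a,\bm b,\bm w$, all functions of $\bm T_*$, and require
\[
j=\lfloor g_0^2\rfloor,\qquad P(j,m,\bm a,\bm b,\bm w)=0,\qquad \bm a<m\bm x<\bm b .
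\]
The number $j$ is independent of $\bm x$ and takes each value in $\NN_0$ with positive probability. Hence $\bm x$ almost surely lies, for each value of $j$, in a box enumerated with that value. That is, $\bm x$ lies in the graph.

In the intended solution $\bm t=\theta$ and $\bm c=\phi(\theta,\bm U)$. For $(m,\bm a,\bm b,\bm w)$ we take the first admissible tuple in a fixed enumeration, which is a measurable choice.

\smallskip
Each intended variable introduced in these steps is bounded, or a linear combination of Gaussian variables with bounded coefficients, or some $\xi_v$, $v\in D$, possibly plus an independent Gaussian variable. So its exponential has a finite mean. All conditioning tuples have positive densities, and the intended solution is regular.
\end{proof}

The solutions constructed so far are singular. The next lemma hides the functional dependences behind noise.

\paragraph{Lemma 5 (Densities).} {\itshape From a system $\mathcal S$ on $V\supset D$ one can compute a system $\mathcal I$ of statements with disjoint sets, on an index set containing $D$, such that the solutions of $\mathcal S$ and of $\mathcal I$ have the same $D$-margins. If $\Lambda$ is a regular solution of $\mathcal S$ and $\Lambda_D$ is positive, then $\Lambda_D$ is the margin of a positive solution of $\mathcal I$. The latter can be chosen H\"usler--Reiss if $\Lambda$ is.}

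\begin{proof}
First fix $o\in V$ and add $|V|$ new indices, which together with $o$ form a set $R$. Every solution extends to the larger set in such a way that $\Lambda_R$ is positive and $\bm W^o$ is a function of $\bm W^o_R$. To see this, write the old $\bm W^o$ as a measurable function of a standard Gaussian vector, affine in the H\"usler--Reiss case. We denote the larger set again by $V$.

Let $\mathcal B$ consist of $D$, $R$, all singletons and all conditioning sets of $\mathcal S$. The indices of $\mathcal I$ are two copies $v',v''$ of each $v\in V$, which form a set $O$, and a separate copy $\hat B=\{b_B:b\in B\}$ of each $B\in\mathcal B$. We identify $\hat D$ with $D$. The statements of $\mathcal I$ are
\begin{align}
&u\perp_e (O\cup\hat B)\setminus\{u,b_B\}\mid b_B &&\text{for }b\in B\in\mathcal B,\ u\in\{b',b''\},\label{i1}\\
&u\perp_e O\setminus\{u\}\mid \hat R &&\text{for }u\in O,\label{i2}\\
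&A'\perp_e C''\mid\hat B &&\text{for each statement $A\perp_eC\mid B$ of $\mathcal S$.}\label{i3}
\end{align}

\step{From $\mathcal S$ to $\mathcal I$.}
Extend a solution as above, and then to $V\cup O$ by $W^o_u=W^o_v+Z_u$ for $u\in\{v',v''\}$. Here the $Z_u$ are new independent $N(-1/2,1)$ variables. For each $B\in\mathcal B$ take the margin on $O\cup B$ and rename $B$ as $\hat B$. It satisfies those statements \eqref{i1}--\eqref{i3} that involve $\hat B$, and it is positive if $\Lambda_B$ is. Glue these measures along $O$.

\step{From $\mathcal I$ to $\mathcal S$.}
For an interior measure and a probability vector $\bm q$, the \emph{transform} $M(\bm q)=\EE\exp\langle\bm q,\bm W^k\rangle$ does not depend on $k$, by \eqref{root}. It is positive and continuous on the simplex, and it determines the measure.

Take a solution of $\mathcal I$. Let $M_B(\bm p,\bm q)$ be the transform of its margin on $\hat B\cup O$, and $M_O(\bm q)=M_B(\bm 0,\bm q)$. We regard $\bm p$ as a vector indexed by $V$ that vanishes outside $B$, and write $\bm e_v$ for unit vectors. For $b\in B$ and $u\in\{b',b''\}$ put $\varphi^B_u(s)=\EE\exp(sW^{b_B}_u)$, so that $\varphi_u^B(0)=\varphi_u^B(1)=1$. With root $b_B$, statement \eqref{i1} gives
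\begin{equation}\label{move}
M_B(\bm p,\bm q)=\varphi^B_u(q_u)\,M_B(\bm p+q_u\bm e_b,\ \bm q-q_u\bm e_u).
\end{equation}

Fix $w\in O\setminus\{b',b''\}$. By \eqref{move}, $M_O(s\bm e_{b'}+t\bm e_{b''}+(1-s-t)\bm e_w)$ equals $\varphi^B_{b'}(s)\varphi^B_{b''}(t)$ times a function of $s+t$. If $B_1$ and $B_2$ both contain $b$, the continuous functions $\log(\varphi^{B_1}_u/\varphi^{B_2}_u)$, $u\in\{b',b''\}$, therefore solve Pexider's equation on the triangle $s,t\ge0$, $s+t\le1$. They are affine and vanish at $0$ and $1$. So $\varphi_u=\varphi^B_u$ does not depend on $B$.

Put $\bar q_v=q_{v'}+q_{v''}$. By \eqref{move}, the ratio $M_B(\bm p,\bm q)/\prod_u\varphi_u(q_u)$ is unchanged when weight is moved between $b'$, $b''$ and $b_B$. Applying this first to singletons and then to general $B$, we find a single function $N$ with
\begin{equation}\label{fact}
M_B(\bm p,\bm q)=N(\bm p+\bar{\bm q})\prod_{u\in O}\varphi_u(q_u)\qquad\text{for all }B\in\mathcal B .
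\end{equation}

We show that $N$ is the transform of an exponent measure. Use the root $o_R$, omit it from the notation, and fix $v\in V$. A regular conditional law gives an almost surely positive and continuous version of
\[
\psi(s,t)=\frac{\EE\big[e^{sW_{v'}+tW_{v''}}\mid\bm W_{\hat R}\big]}{\varphi_{v'}(s)\varphi_{v''}(t)},\qquad s,t\ge0,\ s+t\le1 .
\]
By \eqref{fact}, for all $\bm p\ge\bm 0$ supported on $R$ with coordinate sum $1-s-t$,
\[
\EE\big[e^{\langle\bm p,\bm W_{\hat R}\rangle}\psi(s,t)\big]=N(\bm p+(s+t)\bm e_v).
\]
If $s+t<1$, the coordinates of $\bm p$ other than the root fill a set with interior points. The uniqueness of Laplace transforms gives $\psi(s,t)=\psi(s+t,0)=\psi(0,s+t)$ almost surely. Moreover $\psi(s,t)=\psi(s,0)\psi(0,t)$ by \eqref{i2}. By continuity these identities hold for all $s,t$ at once. Hence $\psi(s,t)=e^{(s+t)\xi_v}$ for a real random variable $\xi_v$.

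By \eqref{i2} the $W_u$, $u\in O$, are mutually independent given $\bm W_{\hat R}$. Together with \eqref{fact} this yields $N(\bm r)=\EE\exp\langle\bm r,\bm\xi\rangle$. As $N(\bm e_v)=1$, this is the transform of $\Lambda=\Lambda[\bm\xi]$.

Let the $Z_u$ be independent of each other and of $\bm\xi$, with Laplace transforms $\varphi_u$. By \eqref{fact}, the margin on $\hat B\cup O$ is generated by $\bm\xi_B$ and the variables $\xi_v+Z_{v'}$, $\xi_v+Z_{v''}$. In particular the margin on $\hat D$ is $\Lambda_D$. For $k\in B$ and the vector $\bm W^k$ of $\Lambda$, statement \eqref{i3} now reads
\[
\bm W^k_A+\bm Z_{A'}\ \ci\ \bm W^k_C+\bm Z_{C''}\ \mid\ \bm W^k_B ,
\]
with $\bm Z$ independent of $\bm W^k$. Dividing the conditional Laplace transform by the factors $\varphi_u$ gives $\bm W^k_A\ci\bm W^k_C\mid\bm W^k_B$. So $\Lambda$ solves $\mathcal S$.
\end{proof}

\paragraph{Lemma 6 (Faces).} {\itshape The system $\mathcal I$ of Lemma 5 can be enlarged to a finite list $\mathcal I^+$ of statements with disjoint sets and nonempty conditioning sets, with the following property. The $D$-margins of arbitrary exponent measures satisfying $\mathcal I^+$ are exactly $\Lind$ and the $D$-margins of the interior solutions of $\mathcal I$.}

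\begin{proof}
Let $H$ be the index set of $\mathcal I$. For each $w\in H$ add indices $w_1,w_2,w_3$ and the statements
\begin{equation}\label{share}
w_i\perp_e w_j\mid w,\qquad u\perp_e v\mid\{w_i,w_j\}\qquad\text{for $i\ne j$ and distinct }u,v\in H .
\end{equation}

Complete independence satisfies all statements. To extend an interior solution of $\mathcal I$, fix $w$. Let $\bm\beta_1,\bm\beta_2$ be independent sequences of fair bits, and $\bm\beta_3=\bm\beta_1+\bm\beta_2$ modulo $2$. Write $\bm W^w$ as a measurable function of $\bm\beta_1$ and put
\[
W^w_{w_i}\doteq 2^i\sum_{m\ge1}\beta_{i,m}100^{-m}.
\]
These three variables are pairwise independent. For $i\neq j$ the four possible values of $2^i\beta_{i,m}-2^j\beta_{j,m}$ are distinct integers of modulus at most $8$. So $W^w_{w_i}-W^w_{w_j}$ determines $\bm\beta_i$ and $\bm\beta_j$, and with them all of $\bm W^w$. Thus \eqref{share} holds for $w$. Glue these extensions along $H$.

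Conversely, let $\Lambda$ satisfy $\mathcal I^+$. For single indices $a,c$ we have
\begin{equation}\label{face}
a\perp_e c\mid B\quad\Longrightarrow\quad\Lambda(y_a>0,\ y_c>0,\ \bm y_B=\bm 0)=0 .
\end{equation}
Otherwise, restrict $\Lambda$ to $\{\bm y_B=\bm 0\}$, project to the coordinates $a,c$ and rescale them. This gives an exponent measure that satisfies $a\perp_ec$ and charges $(0,\infty)^2$, contrary to the theorem in \cite{s}; see also \cite[Lemma~3.3]{eis}.

By \eqref{share} and \eqref{face}, at almost every $\bm y$ with two positive coordinates in $H$, each pair $y_{w_i},y_{w_j}$ has a positive member. So two of $y_{w_1},y_{w_2},y_{w_3}$ are positive, and by \eqref{face} again $y_w>0$. This holds for all $w\in H$. Hence $\Lambda_H$ is the sum of a measure on the axes and a measure $\Lambda^\circ$ on $(0,\infty)^H$. If $\Lambda^\circ=0$, then $\Lambda_D=\Lind$.

Suppose $\Lambda^\circ\ne0$. For a statement of $\mathcal I$ with $I=A\cup B\cup C$, the measure $\Lambda^\circ_I$ is the restriction of $\Lambda_I$ to the product set $(0,\infty)^I$. Such a restriction preserves conditional independence. After rescaling its coordinates, $\Lambda^\circ$ is therefore an interior solution of $\mathcal I$.

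Finally let $k\in D$. The events $\{Y^k_{k'}>0\}$ and $\{Y^k_{k''}>0\}$ coincide almost surely and have positive probability. They are independent of $Y^k_k$ by homogeneity, and conditionally independent given $Y^k_k$ by \eqref{i1}. So they have probability one, and $\Lambda_H$ has no mass on the $k$-th axis. Hence $\Lambda_D=\Lambda^\circ_D$, and the coordinates in $D$ need no rescaling.
\end{proof}

\begin{proof}[Proof of Theorem]
Apply Lemma 5 to the system of Lemma 4. The $D$-margin of each interior solution of $\mathcal I$ is $\Ldep$ or some $\Lambda_\theta$, and every $\Lambda_\theta$ occurs. So does $\Ldep$, because all conditioning sets are nonempty. By Lemma 6 the list $\mathcal I^+$ proves (i).

For (ii) take $\mathcal I$ itself. The margin of a positive solution is positive, hence different from $\Ldep$. Each $\Lambda_\theta$ is positive and comes from a regular solution, so by Lemma 5 it is the margin of a positive solution of $\mathcal I$.

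For (iii) take the root $o\in D$ and the system of Lemma 3 with $\bm X_1=\bm\xi_{D\setminus o}$. The $D$-margins of its solutions are the H\"usler--Reiss measures. Each of them comes from a H\"usler--Reiss solution, which is regular because the conditioning sets are singletons. Lemma 5 gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary]
Let $d=3$, and let $\Lambda_0$ be generated by three independent standard normal variables. It is positive and violates $1\perp_e2\mid3$, since $W^3_1$ and $W^3_2$ have covariance one. Given a Turing machine, put $\Theta=\{0\}$ if it halts and $\Theta=\emptyset$ otherwise. This family is computable, uniformly in the machine: start enumerating boxes only after the machine has halted.

The list in (ii) has a positive solution if and only if the machine halts. Both $\Lind$ and $\Ldep$ satisfy $1\perp_e2\mid3$. So the list in (i) implies this statement for all exponent measures, and the list in (ii) implies it for the positive ones, if and only if the machine does not halt. The set of machines that do not halt is not recursively enumerable.
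\end{proof}

\end{document}
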